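# SHORT PROOFS OF FDR CONTROL AND POWER IN LARGE-SCALE MULTIPLE GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multiple graphical knockoff filter of Zhou, Pan, Zheng and Tan learns a network from heterogeneous Gaussian data. We give short proofs of their theorems on robust false discovery rate control and on power, quoting only two standard facts about Gaussian matrices. The constant 1.93 in the filter, previously obtained by enumerating paths of a random walk, follows from a single integral. The power bound follows by testing a single threshold and needs no strong signals. We also show that their stability condition is degenerate when imposed almost surely, and we prove false discovery rate control when it holds only with high probability, at an explicit radius.

*Key words and phrases:* Algorithmic stability, False discovery rate, Knockoffs, Multiple graphical models, Power.

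## 1. Introduction

A network estimated from high-dimensional data is useful only if most of its edges are real. The false discovery rate (FDR) of Benjamini and Hochberg (1995) makes this requirement precise. In Gaussian graphical models, one line of work controls it by testing partial correlations (Drton and Perlman, 2007; Liu, 2013).

A second line uses knockoffs (Barber and Candès, 2015; Candès et al., 2018). Li and Maathuis (2021) build knockoffs at each node and choose all thresholds jointly. Zhou, Pan, Zheng and Tan, henceforth ZPZT, extend this filter to several subpopulations, using estimated precision matrices and the heterogeneous group square-root Lasso (HGSL) of Ren et al. (2019). They prove FDR control under a stability condition adapted from Fan et al. (2020b), and they prove that the power tends to one.

Their proofs pass through six lemmas, and the constants in their filter rest on a random walk estimate of Katsevich and Sabatti (2019), extended by Li and Maathuis (2021). In that estimate an exponential martingale gives only 2.1, because the walk overshoots its boundary. The value 1.93 is reached by repeating the calculation for every possible initial segment of the walk.

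This paper makes three contributions. First, we replace the walk by one whose overshoot is exactly exponential, which gives both constants of the filter by hand. Second, we prove the FDR theorem as stated, together with a version in which stability may fail with small probability. Third, we prove the power theorem, including the HGSL error bound, without locating the data-driven thresholds.

Section 2 describes the filter, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials below.

*Notations:* Put $[-a]=\{1,\dots,p\}\setminus\{a\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. An array $b=(b_{tj})$ has rows $b_t$ and columns $b_{(j)}$, and $\|b\|_{2,1}=\sum_j\|b_{(j)}\|$. A set used as a subscript selects columns. The positive constants $c,C$ may change from line to line, and $n,p$ are sufficiently large.

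## 2. The FDR control of multiple graphs

### 2.1 Model settings

We observe independent matrices $X^{(1)},\dots,X^{(k)}$, jointly denoted by $X$. The $n_t$ rows of $X^{(t)}$ are i.i.d. $N(0,\Sigma^{(t)})$ in $\mathbb R^p$, and $n=\min_t n_t$. For each node $a$,
$$X_a^{(t)}=X_{-a}^{(t)}\beta_a^{(t)}+\varepsilon_a^{(t)},\tag{2.1}$$
with Gaussian noise independent of $X_{-a}^{(t)}$.

The edge set $E$ consists of the pairs $a<j$ for which $\beta_{a(j)}=(\beta_{aj}^{(t)})_{t\le k}\neq0$. This property is symmetric in $a$ and $j$. When it fails, we call $j$ *null* for $a$. For an estimate $\widehat E$, set
$$\mathrm{FDP}(\widehat E)=\frac{|\widehat E\setminus E|}{|\widehat E|\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP},\qquad \mathrm{Power}=\mathbb E\,\frac{|\widehat E\cap E|}{|E|}.$$

### 2.2 Multiple graphical knockoff filter

The input is a family $\theta=\{\Gamma_{-a}^{(t)}\}$ of symmetric working precision matrices. The true family $\theta_0$ consists of $\Omega_{-a}^{(t)}=(\Sigma_{-a,-a}^{(t)})^{-1}$, and $\hat\theta$ consists of estimates $\widehat\Omega_{-a}^{(t)}$. As in ZPZT, diagonal matrices $0\preceq S_a^{(t)}\preceq2\Sigma_{-a,-a}^{(t)}$ are treated as fixed. We omit the indices $a,t$ when they are clear.

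**Step 1: Knockoffs.** Put $\Upsilon(\Gamma)=2S-S\Gamma S$ and
$$\widetilde X_{-a}(\theta)=X_{-a}(I-\Gamma S)+Z\,\Upsilon(\Gamma)^{1/2}.\tag{2.2}$$
The matrices $Z=Z_a^{(t)}$ have i.i.d. standard normal entries and are independent of each other and of $(X,\hat\theta)$. We use the same $Z$ for every $\theta$, a coupling also used by Fan, Gao and Lv (2023). If $\Upsilon(\Gamma)$ is not positive semidefinite, any knockoff matrix may be used.

**Step 2: Statistics.** At node $a$, let $y_t=X_a^{(t)}$ and $F_t=[X_{-a}^{(t)},\widetilde X_{-a}^{(t)}]$. Write $f_{tj}$ for the columns of $F_t$, and put $w_{tj}=\|f_{tj}\|/\sqrt{n_t}$. The HGSL estimate $\hat b$ minimizes
$$\frac1{\sqrt n}\sum_{t=1}^k\|y_t-F_tb_t\|+\lambda\|w\circ b\|_{2,1},\qquad \lambda=C_\lambda\lambda_0,\quad\lambda_0=\sqrt{\frac{k+\log p}{n}}.\tag{2.3}$$
If there are several minimizers we take the one of least Frobenius norm, so that variables and knockoffs are treated alike. With $\tilde j$ indexing the knockoff of $j$, set $W_{a,j}=\|\hat b_{(j)}\|-\|\hat b_{(\tilde j)}\|$.

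**Step 3: Thresholds.** Fix $q\in(0,1)$, and let $(\gamma,c_\gamma)$ be $(1,1.93)$ or $(0.01,102)$. For $T\in(0,\infty]^p$, let $E_T$ consist of the pairs $a<j$ with $W_{a,j}\ge T_a$ or $W_{j,a}\ge T_j$. Call $T$ *feasible* if
$$\gamma+|\{j:W_{a,j}\le-T_a\}|\le\frac{q\,(|E_T|\vee1)}{c_\gamma p}\quad\text{for all }a.\tag{2.4}$$
The output $\widehat E(\theta)$ is the largest $E_T$ with $T$ feasible, and is empty if no $T$ is feasible. ZPZT restrict $T_a$ to $\infty$ and the nonzero values of $|W_{a,j}|$. This is equivalent, by rounding $T_a$ up.

If $T$ and $T'$ are feasible, so is their coordinatewise minimum. Indeed, it selects $E_T\cup E_{T'}$, and at each node the left side of (2.4) is that of $T$ or of $T'$. Hence the output is unique, and
$$\widehat E(\theta)\supseteq E_T\quad\text{for every feasible }T.\tag{2.5}$$
The same observation underlies the p-filter of Barber and Ramdas (2017).

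## 3. Theoretical properties

The following assumptions are common to both theorems of ZPZT.

**Condition 1.** All eigenvalues of all $\Sigma^{(t)}$ lie in $[1/M_1,M_1]$, and $\Upsilon(\Omega_{-a}^{(t)})\succeq c_0I$ for all $a,t$, where $M_1,c_0>0$ are constants.

**Condition 2.** For a constant $M_2$, $\max_tn_t\le M_2n$.

**Condition 3.** For constants $M_3,\delta>0$ and a positive sequence $b_n\to0$, the event $\max_{a,t}\|\widehat\Omega_{-a}^{(t)}-\Omega_{-a}^{(t)}\|\le M_3b_n$ has probability at least $1-p^{-\delta}$.

Throughout, $c_\delta$ is any constant in $(0,\delta\wedge1)$.

### 3.1 FDR control guarantee

We start with the two constants and the ideal filter. Both statements are known. The new ingredient is the proof of Lemma 1.

**Lemma 1.** *Let $G_1,G_2,\dots$ be i.i.d. with $\mathbb P(G_1=g)=2^{-g-1}$ for $g=0,1,\dots$. For both choices of $(\gamma,c_\gamma)$,*
$$\mathbb E\sup_{r\ge1}\frac{G_1+\dots+G_r}{\gamma+r-1}\le c_\gamma.$$

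**Lemma 2.** $\mathrm{FDR}(\widehat E(\theta_0))\le q$.

To pass from $\theta_0$ to $\hat\theta$, consider families $\mathcal A=(A_a)_{a\le p}$ with $A_a\subseteq[-a]$. Let $F_{t,A_a}$ contain the variables in $A_a$ and their knockoffs. Let $H_{A_a}(\theta)$ be the row of $2k$ blocks
$$F_{t,A_a}^\top F_{t,A_a}/n,\qquad F_{t,A_a}^\top y_t/n\qquad(1\le t\le k),$$
and let $H_{\mathcal A}(\theta)$ be block diagonal with blocks $H_{A_a}(\theta)$.

The filter restricted to these columns depends on the knockoffs only through $H_{\mathcal A}$. We denote its output by $E_{\mathcal A}(H_{\mathcal A})$. The norms $\|y_t\|$ also enter (2.3), but they do not involve the knockoffs and are held fixed.

**Condition 4.** There is an integer $d\le n\wedge p$ such that, for $\theta\in\{\theta_0,\hat\theta\}$ and every node, fewer than $d/2$ indices $j$ have $\hat b_{(j)}\neq0$ or $\hat b_{(\tilde j)}\ne0$.

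**Condition 5** (Algorithmic stability). There are a constant $K$ and positive sequences $a_{np},\rho_{np}\to0$ such that
$$|E_{\mathcal A}(H)\triangle E_{\mathcal A}(H')|\le K\rho_{np}\big(|E_{\mathcal A}(H)|\wedge|E_{\mathcal A}(H')|\big)\tag{3.1}$$
whenever $\max_a|A_a|\le d$ and the block diagonal matrices $H,H'$ are within $a_{np}$ of $H_{\mathcal A}(\theta_0)$ in spectral norm.

These are Conditions 4 and 5 of ZPZT, with the denominator of the latter cleared.

**Theorem 1** (Robust FDR control). *Assume Conditions 1–3, $kb_n=o(1)$ and $\log p=o(n)$, and let $C_\lambda>0$ be arbitrary.*

*(a) If Conditions 4 and 5 hold almost surely, then*
$$\mathrm{FDR}(\widehat E(\hat\theta))\le q+O(\rho_{np}+p^{-c_\delta}).$$

*(b) Suppose that they hold only on an event of probability at least $1-\pi_n$, and that*
$$a_{np}\ge C_0\,b_n\big(k+\sqrt k\,D/n\big)\tag{3.2}$$
*for a sufficiently large constant $C_0$. Then*
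$$\mathrm{FDR}(\widehat E(\hat\theta))\le q+K\rho_{np}+\pi_n+p^{-c_\delta}.$$
*One may always take $D=p$. One may take $D=d\log p$ if $\hat\theta$ is independent of $X$, and $D=md\log p$ if each column of each $\widehat\Omega_{-a}^{(t)}-\Omega_{-a}^{(t)}$ has at most $m\ge1$ nonzero entries.*

Part (a) is Theorem 1 of ZPZT. It puts no lower bound on $a_{np}$ and allows any dependence of $\hat\theta$ on $X$. Under (3.2) it is the case $\pi_n=0$ of part (b). To cover every radius we use a connectedness argument, which also shows that the almost sure hypotheses force the output to be empty.

Part (b) is therefore the statistically meaningful statement. When $D=O(\sqrt k\,n)$, it asks only for a radius of order $kb_n$, which tends to zero by hypothesis. Section S7 shows that (3.2) cannot in general be weakened to $a_{np}\ge C_0kb_n$.

### 3.2 Power analysis

Let $l_a$ be the degree of node $a$, and let $l_{\max}=\max_al_a$.

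**Condition 6.** For some $\nu_n\to\infty$, every edge $a<j$ satisfies $\|\beta_{a(j)}\|\ge\nu_n\lambda_0$.

**Condition 7.** We have $l_{\max}\log p=o(n)$ and $q|E|\ge(\gamma+1)c_\gamma p$, and $|E|\ge\alpha p\,l_{\max}$ for a constant $\alpha>0$.

Condition 7 is implied by Conditions 7 and 8 of ZPZT. They also require a fixed fraction of the signals at each node to be much larger than $\sqrt{l_a}\,\lambda_0$, which we do not need. They leave $C_\lambda$ unspecified. As usual for Lasso error bounds, we take it to be a sufficiently large constant.

**Theorem 2.** *Assume Conditions 1–3, 6 and 7, that $\log p+\log k=o(n)$, and that $\hat\theta$ is independent of $X$. Then*
$$\mathrm{Power}(\widehat E(\hat\theta))\ge1-C\nu_n^{-1}-p^{-c_\delta}.$$

The proof needs one error bound, whose rate is that of Ren et al. (2019).

**Lemma 3.** *Under the assumptions of Theorem 2, with probability at least $1-p^{-c_\delta}$, every node $a$ satisfies $\|\hat b-\beta\|_{2,1}\le C\lambda l_a$. Here $\beta$ is the coefficient array in (2.1), extended by zeros at the knockoffs.*

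## 4. Discussion

Lemma 1 involves only fair coins, so it also supplies the constants in the filters of Katsevich and Sabatti (2019) and Li and Maathuis (2021). We have not verified the high-probability form of Condition 5 for a model with edges, and we do not claim that (3.2) is optimal. Deriving stability from assumptions on the graph is a natural next step.

## Supplementary Materials

### S1 Auxiliary facts

Let $Y$ be an $N\times r$ matrix with i.i.d. $N(0,\Psi)$ rows.

**(G1)** (Davidson and Szarek, 2001, Theorem II.13.) If $\Psi=I$ and $x>0$, then with probability at least $1-2e^{-x^2/2}$, all unit vectors $v$ satisfy $\big|\|Yv\|-\sqrt N\big|\le\sqrt r+x$.

Consequently, for general $\Psi$, we have $\|Y\|^2\le C\|\Psi\|(N+r+x)$ with probability at least $1-2e^{-x}$. The case $r=1$ gives the usual chi-square tail bounds.

**(G2)** (Raskutti, Wainwright and Yu, 2010, Theorem 1.) With probability at least $1-Ce^{-cN}$, where $c,C$ are universal, all $v$ satisfy
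$$\frac{\|Yv\|}{\sqrt N}\ge\frac14\|\Psi^{1/2}v\|-9\Big(\max_j\Psi_{jj}\,\frac{\log r}{N}\Big)^{1/2}\|v\|_1.$$

Only (G1) is used for Theorem 1.

### S2 Proof of Lemma 1

First let $\gamma=1$, and put $\kappa=\log2$.

*Smoothing.* Take independent fair bits $B_i$ and exponential variables $\xi_i$ of rate $\kappa$. We may set
$$G_i=B_i(1+\lfloor\xi_i\rfloor),\qquad Y_i=B_i(2-1/\kappa+\xi_i).$$
The fractional part of $\xi_i$ is independent of $\lfloor\xi_i\rfloor$ and has mean $1/\kappa-1$. Thus $\mathbb E[Y_i\mid B_i,\lfloor\xi_i\rfloor]=G_i$. By the conditional Jensen inequality, it suffices to bound the mean of $R=\sup_r(Y_1+\dots+Y_r)/r$.

*The law of $R$.* We use the classical ruin calculation for exponential tails (Feller, 1971, Chapter XII). Cheliotis and Papadatos (2019) give the corresponding law for purely exponential steps. For $0<u<1$, define
$$\varphi(u)=\mathbb Ee^{\kappa uY_1}=\frac12\Big(1+\frac{e^{(2\kappa-1)u}}{1-u}\Big),\qquad x(u)=\frac{\log\varphi(u)}{\kappa u}.$$
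Since $\log\varphi$ is strictly convex and vanishes at $0$, the function $x$ increases continuously from $\mathbb EY_1=1$ to $\infty$. Let $\tau$ be the first time that the walk $\sum_{i\le r}(Y_i-x(u))$ is positive, and let $O$ be its value then.

Tilt the law of each step by $e^{\kappa uy}/\varphi(u)=e^{\kappa u(y-x(u))}$. The tilted mean is $(\log\varphi)'(u)/\kappa>x(u)$, so $\tau$ is almost surely finite under the tilted law. Changing measure back gives
$$\mathbb E[e^{\kappa uO};\,\tau<\infty]=1.$$
To cross zero, a step must exceed a level that is at least $x(u)>2-1/\kappa>0$. By lack of memory, $O$ is exponential of rate $\kappa$ given $\tau=r$. The last display therefore reads $\mathbb P(R>x(u))=1-u$. Hence $\mathbb ER=\int_0^1x(u)\,du$.

*The integral.* Put $\eta=1-\kappa$ and write
$$\varphi(u)=\frac{e^{-\eta u}\,h(u)}{1-u},\qquad h(u)=\frac{(1-u)e^{\eta u}+e^{\kappa u}}2.$$
The Taylor coefficients of $h$ are $h_j=(\kappa^j+\eta^j-j\eta^{j-1})/(2\cdot j!)$. Thus $h_0=1$, $h_1=0$ and $h_2=(2\kappa^2-1)/4$. Also $h_j>0$ for $j\ge3$, because $\kappa^3>3\eta^2$ and $\kappa>2\eta$.

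Since $h(1)=1$, we have $\sum_{j\ge3}h_j=-h_2$. So on $[0,1]$,
$$\log h(u)\le h(u)-1\le h_2u^2(1-u).$$
Using $\int_0^1-u^{-1}\log(1-u)\,du=\pi^2/6$, we obtain
$$\mathbb ER\le\frac1\kappa\Big(\frac{\pi^2}6-1+\kappa+\frac{2\kappa^2-1}{24}\Big)=1.928\ldots<1.93.$$

For $\gamma=0.01$, the supremum in the lemma is at most $100G_1+\sup_{r\ge2}(G_2+\dots+G_r)/(r-1)$. Its mean is at most $100+1.93<102$. ∎

### S3 Proof of Lemma 2

We combine the swap argument of Candès et al. (2018) with the nodewise bound of Li and Maathuis (2021).

Fix $a$. By (2.2) with $\theta=\theta_0$, the rows of $F_t$ are centered Gaussian with covariance
$$\begin{pmatrix}\Sigma_{-a,-a}&\Sigma_{-a,-a}-S\\ \Sigma_{-a,-a}-S&\Sigma_{-a,-a}\end{pmatrix}.$$
This matrix is unchanged when any $j$ is swapped with $\tilde j$. The noise in (2.1) is independent of $F_t$, and null variables have coefficient zero. So swapping a null $j$ with $\tilde j$ in all classes preserves the law of $(y_t,F_t)_{t\le k}$. The swap negates $W_{a,j}$ and fixes the other statistics at $a$. Hence, given $(|W_{a,j}|)_j$, the nonzero null statistics have independent fair signs.

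List these signs by decreasing magnitude, breaking ties by index, and append infinitely many independent fair signs. Let $G_i$ count the plus signs between the $(i-1)$th and $i$th minus signs. These variables are distributed as in Lemma 1.

Let $V_a^\pm(s)$ count the null $j$ with $\pm W_{a,j}\ge s$. If $V_a^-(s)=r-1$, then $V_a^+(s)\le G_1+\dots+G_r$. Lemma 1 therefore gives $\mathbb ER_a\le c_\gamma$, where
$$R_a=\sup_{s>0}\frac{V_a^+(s)}{\gamma+V_a^-(s)}.$$
For every feasible $T$, (2.4) yields
$$\mathrm{FDP}(E_T)\le\sum_{a=1}^p\frac{V_a^+(T_a)}{|E_T|\vee1}\le\frac q{c_\gamma p}\sum_{a=1}^pR_a.$$
The right side thus bounds the FDP of the output, and its mean is at most $q$. ∎

### S4 Proof of Theorem 1

Restricting (2.3) to columns that contain the support of $\hat b$ does not change $\hat b$, and zero statistics play no role in Step 3. So, as in Fan et al. (2020b),
$$\widehat E(\theta)=E_{\mathcal A}(H_{\mathcal A}(\theta))\tag{S.1}$$
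whenever each $A_a$ contains the indices counted in Condition 4 for $\theta$.

**Part (a).** By Fubini's theorem, for almost every $X$, Condition 5 holds for almost every value of the matrices $Z$. Fix such an $X$. Since $\Upsilon(\Omega)$ is invertible, the condition holds for a dense set of values of the ideal knockoff matrices.

Fix $\mathcal A$ with $\max_a|A_a|\le d$, and view $H_{\mathcal A}$ as a continuous function on the Euclidean space of all families of knockoff matrices. By density, each point of this space has a neighborhood that is mapped into a single ball on which (3.1) holds. On such a ball, (3.1) forces the sets $E_{\mathcal A}$ to be all empty or all nonempty.

The set of points with empty output is therefore open and closed. It contains the point where every knockoff equals its original, since there $W=0$ by symmetry. So it is the whole space. By Condition 4 and (S.1), $\widehat E(\hat\theta)=\emptyset$ almost surely, which gives (a).

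**Part (b).** Work on the event in Condition 3, and write $\Upsilon=\Upsilon(\Omega)$ and $\widehat\Upsilon=\Upsilon(\widehat\Omega)$. Since $\|S\|\le2M_1$, we have $\|\widehat\Upsilon-\Upsilon\|\le Cb_n$, and hence $\widehat\Upsilon\succeq c_0I/2$. If $v$ is a unit eigenvector of $\widehat\Upsilon^{1/2}-\Upsilon^{1/2}$ with eigenvalue $\mu$, then
$$v^\top(\widehat\Upsilon-\Upsilon)v=\mu\,v^\top(\widehat\Upsilon^{1/2}+\Upsilon^{1/2})v.$$
Thus $\|\widehat\Upsilon^{1/2}-\Upsilon^{1/2}\|\le Cb_n$. By (2.2), $\widetilde X_{-a}(\hat\theta)-\widetilde X_{-a}(\theta_0)=b_n(P+Q)$, where
$$P=X_{-a}\,\frac{(\Omega-\widehat\Omega)S}{b_n},\qquad Q=Z\,\frac{\widehat\Upsilon^{1/2}-\Upsilon^{1/2}}{b_n},$$
and both fractions have bounded norm.

We claim that, outside a further event of probability $C/p$,
$$\|[y_t,F_{t,A}(\theta_0)]\|^2+\|Q_A\|^2+\|P_A\|^2\le C(n+\log k+D)\tag{S.2}$$
for all $a$, $t$ and $|A|\le d$. There are at most $pk\min(p^s,2^p)$ triples $(a,t,J)$ with $J\subseteq[-a]$ and $|J|\le s$. A union bound in (G1) therefore bounds the squared norms of the corresponding Gaussian submatrices by
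$$C\{n+\log k+\min(s\log p,\,p)\}.$$
Take $s=d$ for the first term of (S.2), and also for $Q_A$ after conditioning on $(X,\hat\theta)$. For $P_A$ there are three cases.

- In general, $\|P_A\|\le C\|X_{-a}\|$, and we take $s=p$.
- If $\hat\theta$ is independent of $X$, we condition on $\hat\theta$ and take $s=d$.
- In the sparse case, $\|P_A\|\le C\|X_J\|$ for some $|J|\le md$, and we take $s=md$.

This proves (S.2). Each block of $H_{A_a}$ therefore changes by at most $Cb_n\{1+(\log k+D)/n\}$ between $\theta_0$ and $\hat\theta$. A row of $2k$ blocks has norm at most $\sqrt{2k}$ times the largest block norm, and $\sqrt k(1+\log k)\le2k$. By (3.2),
$$\|H_{\mathcal A}(\hat\theta)-H_{\mathcal A}(\theta_0)\|\le a_{np}\quad\text{whenever }\max_a|A_a|\le d.$$

Now suppose that Conditions 4 and 5 also hold. Let $A_a$ be the union of the two index sets in Condition 4, so that $|A_a|\le d$. By (S.1), inequality (3.1) applies to $E_0=\widehat E(\theta_0)$ and $E_1=\widehat E(\hat\theta)$. Moreover,
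$$|E_1\setminus E|\le\mathrm{FDP}(E_0)|E_0|+|E_1\setminus E_0|\le\mathrm{FDP}(E_0)|E_1|+|E_0\triangle E_1|.$$
Hence $\mathrm{FDP}(E_1)\le\mathrm{FDP}(E_0)+K\rho_{np}$, outside an event of probability at most $\pi_n+p^{-\delta}+C/p$. Taking expectations and using Lemma 2 proves (b). ∎

### S5 Proof of Lemma 3

Condition on a value of $\hat\theta$ in the event of Condition 3. As in Section S4, $c_0I/2\preceq\widehat\Upsilon\preceq CI$. By (2.2), $F_t$ equals $[X_{-a},Z]$ times a block triangular matrix that is bounded and has bounded inverse. Its rows are thus i.i.d. Gaussian, with covariance eigenvalues in $[c,C]$. Also $y_t=F_t\beta_t+\varepsilon_t$, with $\varepsilon_t$ independent of $F_t$.

Let $u_t=\varepsilon_t/\|\varepsilon_t\|$ and $\Pi_t=I-u_tu_t^\top$. Given the noise, the variables $u_t^\top f_{tj}$, $t\le k$, are independent centered normals with bounded variance. In an orthonormal basis of $u_t^\perp$, the matrix $\Pi_tF_t$ has $n_t-1$ i.i.d. rows, distributed as those of $F_t$.

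Apply (G1), (G2) and a union bound, with $C_\lambda$ large. With probability at least $1-C/p$, for all $a,t,j$ and $v$,
$$c\le w_{tj}\le C,\qquad\|y_t\|\le C\sqrt n,\qquad\sum_{t=1}^k\frac{(u_t^\top f_{tj})^2}{nw_{tj}^2}\le\frac{\lambda^2}4,\tag{S.3}$$
$$\frac{\|\Pi_tF_tv\|^2}n\ge c\|v\|^2-C\,\frac{\log p}n\,\|v\|_1^2.\tag{S.4}$$

Put $\Delta=\hat b-\beta$ and $r_t=y_t-F_t\hat b_t=\varepsilon_t-F_t\Delta_t$. Replacing the row $\hat b_t$ by zero cannot increase the penalty, so $\|r_t\|\le\|y_t\|\le C\sqrt n$ in every class. Consequently,
$$\|\Pi_tF_t\Delta_t\|^2=\|r_t\|^2-(u_t^\top r_t)^2\le C\sqrt n\,\big(\|r_t\|-u_t^\top r_t\big).$$
The last bracket equals $\|r_t\|-\|\varepsilon_t\|+u_t^\top F_t\Delta_t$.

We finish with the usual cone argument (Bickel, Ritov and Tsybakov, 2009). Sum over $t$, compare (2.3) at $\hat b$ and at $\beta$, and apply Cauchy–Schwarz with (S.3). If $J$ indexes the $l_a$ nonzero columns of $\beta$, this gives
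$$\begin{aligned}\frac cn\sum_t\|\Pi_tF_t\Delta_t\|^2&\le\lambda\|w\circ\beta\|_{2,1}-\lambda\|w\circ\hat b\|_{2,1}+\frac\lambda2\|w\circ\Delta\|_{2,1}\\&\le\frac{3\lambda}2\|(w\circ\Delta)_J\|_{2,1}-\frac\lambda2\|(w\circ\Delta)_{J^c}\|_{2,1}.\end{aligned}\tag{S.5}$$
The left side is nonnegative, so $L=\|\Delta\|_{2,1}$ satisfies $L\le C\|\Delta_J\|_{2,1}\le C\sqrt{l_a}\,\|\Delta\|_F$. This settles the case $l_a=0$.

Otherwise, Minkowski's inequality gives $\sum_t\|\Delta_t\|_1^2\le L^2$. Then (S.4) and (S.5) yield
$$\Big(\frac c{l_a}-C\,\frac{\log p}n\Big)L^2\le C\lambda L.$$
Since $l_{\max}\log p=o(n)$, we conclude that $L\le C\lambda l_a$. ∎

### S6 Proof of Theorem 2

Work on the event of Lemma 3, and put $s=\nu_n\lambda_0/2$. As in Fan et al. (2020a), we count mistakes by the total estimation error. At each node,
$$\sum_{j\in[-a]}\big|W_{a,j}-\|\beta_{a(j)}\|\big|\le\|\hat b-\beta\|_{2,1}\le C\lambda l_a.$$
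So at most $Cl_a/\nu_n$ terms of this sum are $s$ or larger. These include every $j$ with $W_{a,j}\le-s$. By Condition 6, they also include every neighbor $j>a$ with $W_{a,j}<s$.

Take $T=(s,\dots,s)$. Since $\sum_al_a=2|E|$, there is a constant $C_1$ with
$$|E_T\cap E|\ge(1-C_1/\nu_n)|E|.$$
Put $\Lambda=q|E|/(c_\gamma p)$. Condition 7 gives $\gamma\le\Lambda/2$ and $l_{\max}\le C\Lambda$. Hence, for large $n$ and every $a$,
$$\gamma+|\{j:W_{a,j}\le-s\}|\le\Big(\frac12+\frac C{\nu_n}\Big)\Lambda\le\Big(1-\frac{C_1}{\nu_n}\Big)\Lambda\le\frac{q|E_T|}{c_\gamma p}.$$
Thus $T$ is feasible, and $\widehat E(\hat\theta)\supseteq E_T$ by (2.5). Taking expectations proves the theorem. ∎

### S7 An example concerning the radius

This example is not used in the proofs above. Take $k=1$, $\Sigma=I$, $S=I$ and $p=n^3$, so that $E=\emptyset$. Fix an integer $r\ge2c_\gamma(\gamma+1)/q$, and then a large $C_\lambda$.

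For each node $a$, choose $j\ne a$ and a set $J$ of $r$ further nodes. Let $v$ be the shortest vector with $v_j=0$ and $X_{-a}v=X_a-\sum_{l\in J}X_l$. Put $\widehat\Omega_{-a}=I-ve_j^\top-e_jv^\top$ if $\|v\|\le1/2$, and $\widehat\Omega_{-a}=I$ otherwise. By (G1) and (2.2), the following hold at all nodes with probability $1-O(1/p)$.

- We have $\|v\|\le C\sqrt{n/p}=C/n$, so Condition 3 holds with $b_n=1/n$.
- The columns of $[X,Z]$ have squared lengths $n(1+o(1))$ and pairwise cosines $O(\lambda_0)$.
- Up to errors of length $O(n^{-1/2})$, knockoff $j$ under $\hat\theta$ is $X_a-\sum_{l\in J}X_l+Z_j$, and every other knockoff $i$ is $Z_i$.

By the subgradient condition for (2.3), a restricted problem has the same minimizers as the full problem if its residual is nonzero and has absolute cosine below $\lambda$ with every omitted column. Hence $\hat b=0$ at $\theta_0$, and also throughout the balls of radius $a_{np}=\lambda/10$.

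At $\hat\theta$, restrict the problem to $J$ and knockoff $j$. Since $\lambda\to0$, all $r+1$ coefficients tend to their population value $1/2$. Up to the errors above, the residual is a bounded combination of $X_a$, $X_J$ and $Z_j$, and its length is of order $\sqrt n$. Its cosines with the omitted columns are thus $O(\lambda_0)$, so this is the full solution.

Conditions 4 and 5 therefore hold with probability $1-O(1/p)$, with $d=2r+4$ and $a_{np}\gg kb_n$. Yet each node has $r$ positive statistics and one negative statistic. Small thresholds select at least $pr/2$ pairs and are feasible by the choice of $r$. All of these pairs are false discoveries, so the FDR tends to one.
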